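# Optimal Default Priorities Are Hard to Learn, Even Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflicts among defaults can be settled by a priority ordering, and one would like to learn the most accurate ordering from examples. We study this task under very favorable conditions: the world really follows some ordering, each default tests at most four attributes, and the attributes are independent and uniformly distributed. If all defaults are equally reliable, the optimum can be learned in polynomial time. We prove that this fails as soon as there are two levels of reliability, say 99% and 100%. With $n$ defaults, any learner that works from estimated expectations then needs $n^{(\log 1/\epsilon)^{\Omega(1)}}$ estimates, or correspondingly fine precision, to come within $\epsilon$ of optimal accuracy. The bound is unconditional, places no restriction on the learner's output, and holds from small constant $\epsilon$ down to $\epsilon=1/n$. It is optimal up to the power of the logarithm. We also prove a superpolynomial bound for probabilistic decision lists of width three on the uniform Boolean cube, where width one is known to be learnable.

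## 1 Introduction

A "prioritized default system" answers a query by using the first of its defaults that applies. Such a system may hold that birds fly and that penguins do not, and give precedence to the second rule. Even the governing default is sometimes wrong, since a few ordinary birds cannot fly. We call the probability that a default is right, when it governs, its "reliability".

Greiner and Schuurmans [GS94] proposed learning the priorities from query/answer pairs. They wanted the ordering with the highest expected accuracy, and named two obstacles: the query distribution is unknown, and the optimization is NP-hard. Their OptAcc algorithm therefore climbs to a local optimum.

These obstacles leave open whether the original goal is attainable in the situations that default reasoning is meant to describe. The NP-hard instances allow answers that follow no priority structure. They also require the output to be an ordering, although any equally accurate system would serve. We therefore ask:

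> Suppose the world does follow a prioritized default theory, and the descriptions of individuals are uniformly distributed. Can we efficiently learn to answer nearly as accurately as that theory?

We show that the answer is no for every method that uses its samples only to estimate expectations. Section 2 defines the task. Section 3 states the main theorem and presents the algorithm, Cancel, that builds the hard worlds. Section 4 discusses upper bounds, Boolean attributes, and unrestricted learners. The proofs of the theorems are in the appendices.

**Related Research:** Our worlds are the *probabilistic decision lists* of Kearns and Schapire [KS94] and Yamanishi [Yam92]. Efficient algorithms are known in four cases:

1. There is no noise [Riv87].
2. All rules have the same noise rate [Kea98].
3. The probabilities converge monotonically toward a fixed value as one descends the list [KS94].
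4. Each rule tests a single literal and the distribution is uniform [AM91].

These papers leave the general case unsolved, and we know of no published superpolynomial lower bound for it under any distribution.

Known lower bounds give the adversary more freedom. With arbitrary answers, competing with the best ordering is at least as hard as learning DNF [KS14]. The strongest statistical query bound reported for the underlying problem of agnostically learning disjunctions is quasi-polynomial; see [DKR25]. Bounds for halfspaces with Massart noise [CKMY20, DK22] let the noise rate vary from point to point. Feldman [Fel11] similarly reweights individual points to remove low-order correlations. We can use neither device, as our distribution is fixed and the noise rate is constant throughout the region that a default governs.

We borrow three tools. Lemma 1 uses interpolation at squares, as in Špalek's dual polynomial for OR [Spa08], and iterates it in the manner of the lower bounds for ODD-MAX-BIT [Bei94, Tha16]. Lemma 2 is a counting variant of the private circuits of Ishai, Sahai and Wagner [ISW03]. Lemma 4 is the standard orthogonality argument [BFJ+94, Fel11]. The new ingredient is the construction that realizes the necessary cancellations with a short three-valued list under the uniform distribution.

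## 2 Framework

This section describes the worlds we consider and then the learners. Logarithms are to base 2.

### 2.1 Worlds That Obey an Ordering

An individual has a description $x$, consisting of $m$ attributes with $q$ values each. A query asks whether the individual has a certain property, and the correct answer is $y\in\{\mathtt{Yes},\mathtt{No}\}$. Many individuals may share a description, and we write $p(x)=\Pr[y=\mathtt{Yes}\mid x]$. A world is *uniform* if $x$ is uniformly distributed.

The set $\mathcal H(m,q,w)$ contains two defaults for each conjunction of at most $w$ tests "attribute = value". One concludes `Yes` and the other concludes `No`. It has at most $2(mq+1)^w$ members.

A world *obeys* an ordering if each default has a reliability, at least $1/2$, with the following property. For every $x$, the first default that applies to $x$ is correct with probability equal to its reliability. Such an ordering is the most accurate of all systems that see only $x$. As in [GS94], the answer "I don't know" scores $1/2$.

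A *$w$-list* is a sequence of rules "conjunction $\to$ real number". Each conjunction has at most $w$ tests, and the last is empty. The list's value at $x$ is the number in the first rule that applies. If $p$ is a $w$-list, then the world obeys an ordering of $\mathcal H(m,q,w)$. To see this, give each rule its likelier conclusion, delete repeated conjunctions, and put the unused defaults last.

### 2.2 Statistical Learners

Following Kearns [Kea98], a *statistical learner* adaptively names functions $\psi(x,y)\in[0,1]$ and receives estimates of their expectations. It has *cost* at most $K$ if it requests at most $K$ estimates and works for any errors of size at most $1/K$. Its computation is unrestricted, and it may output any system.

It *$\epsilon$-learns* a class of worlds if, in each of them, its output is within $\epsilon$ of optimal accuracy with probability at least $1/2$.

The guarantee for OptAcc uses only the precision of its estimates. So this model includes OptAcc, together with its variants that use other transformations or bounded utility functions.

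## 3 The Cancel Algorithm

Our main result is the following.

**Theorem 1.** *Fix $1/2\le r<r'\le1$. There are $c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$, some set $\mathcal H(m,q,4)$ of at most $n$ defaults has the following property. Every statistical learner that $\epsilon$-learns the uniform worlds obeying its orderings, with reliabilities in $\{r,r'\}$, has cost at least*
$$n^{(\log 1/\epsilon)^c}.$$

Thus no bound of the form $F(\epsilon)\,n^{O(1)}$ is possible, for any function $F$.

We will take $p=r+f$, where the list $f$ has the values $v_-=1-r'-r$, $0$ and $v_+=r'-r$. We need $f=v_-$ on a substantial region, since there the best answer is `No`. We also need $f$ to be almost uncorrelated with every function of $d$ attributes.

These correlations cannot all vanish. The first rule that contributes a nonzero value is always correlated with its own condition. We can offset that correlation with rules of higher priority, but these bring correlations of their own. The difficulty is to make the correlations shrink much faster than the list grows.

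Cancel records the outstanding correlations as "debts". In a round with parameter $\beta$, every debt has size at most $2^{-\beta}$. New rules replace it by debts of size at most $2^{-\beta-h}$, where $h$ is a small power of $\beta$. The number of new debts per old debt is only $\beta^{O(d^2)}$.

The new rules need regions with carefully chosen probabilities. We obtain these by counting the solutions of local constraints on auxiliary attributes. The constraints are designed so that any $d$ auxiliary attributes reveal very little. Figure 1 gives the outline, and Appendix A.3 defines its terms.

```
Algorithm Cancel(d, ℓ)
  Let f ← v₋ on the seed region, and 0 elsewhere
  Let β ← β₀, and record the seed's correlations as debts
  While β < 6dℓ do
    Let h ← ⌈β^η⌉
    ForEach current debt, and each shift s, do
      Allocate h new symbols
      Prepend rules that set f = v(u) on each region A(s,u), u ≠ 0
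      Record the unpaid remainder as debts for the next round
    Let β ← β + h
  Return f
```

**Fig. 1.** Outline of Cancel

**Theorem 2.** *Fix $-1\le v_-<0<v_+\le1$. There is an integer $C$ such that, for all $d\ge2$ and $\ell\ge d^C$, Cancel produces a 4-list $f$ with values in $\{v_-,0,v_+\}$, on $N=18d\ell$ uniform attributes from $\{0,1\}^\ell$, such that:*

1. *$\Pr[f=v_-]\ge2^{-d^C}$;*
2. *$|E[f\varphi]|\le2^{-3d\ell}$ whenever $|\varphi|\le1$ and $\varphi$ depends on at most $d$ attributes;*
3. *$\{f\ne0\}$ is a disjoint union of at most $2^\ell$ subcubes of $\{0,1\}^{\ell N}$, with $f$ constant on each.*

The first bound does not depend on $\ell$. This is what allows $\epsilon$ to stay fixed as $n$ grows.

## 4 Issues and Extensions

This section discusses the sharpness of Theorem 1, Boolean attributes, and learners that inspect individual samples.

### 4.1 Related Algorithms

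Two reliabilities are necessary. With a single reliability, the world is a decision list with random classification noise, which is learnable in polynomial time [Kea98].

In the other direction, the low-degree algorithm of [LMN93] learns the worlds of Theorem 1 at cost $n^{O(\log1/\epsilon)}$. We recall the standard argument. Restrict a Boolean $w$-list at random, leaving each variable free with probability $\theta$. By the switching lemma [Has86, Bea94], a decision tree of depth less than $s$ finds the first applicable rule, except with probability $O(\theta w)^s$. As in [LMN93], a bounded list therefore has Fourier weight $O(2^{-\Omega(s/w)})$ on degrees $s$ and above.

For larger alphabets, draw two independent descriptions and choose between them attribute by attribute. This gives a Boolean $w$-list. In expectation, it distributes the weight of each set of attributes uniformly over that set's subsets. So the same tail bound holds up to constants, and it suffices to estimate the coefficients of degree $O(\log1/\epsilon)$.

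The cost of the task in Theorem 1 is therefore $n^{(\log1/\epsilon)^{\Theta(1)}}$.

### 4.2 Boolean Attributes

Theorem 1 uses attributes with many values. Boolean attributes suffice if we allow more reliabilities and ask for greater accuracy. Hence the result of [AM91] does not extend to width three for statistical learners.

**Theorem 3.** *There is $c>0$ such that, for all large $n$, some set $\mathcal H(m,2,3)$ of at most $n$ defaults has the following property. Every statistical learner that $(1/n)$-learns the uniform worlds obeying its orderings has cost at least $n^{(\log n)^c}$.*

### 4.3 Unrestricted Learners

In *learning parity with noise* (LPN), one receives independent pairs $(A,\langle A,\pi\rangle+e)$ over $GF(2)$. Here $A\in GF(2)^D$ is uniform, $\pi$ is secret, and $e=1$ with a fixed probability $\theta<1/2$. The task is to distinguish these pairs from uniform ones. The best known running time is $2^{O(D/\log D)}$ [BKW03].

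**Theorem 4.** *There is $c>0$ with the following property. Suppose an algorithm receives samples from any world that obeys an ordering of at most $n$ defaults with two reliabilities. Suppose it outputs, in time $n^{(\log n)^c}$ and with probability at least $1/2$, a circuit within $1/n$ of optimal accuracy. Then LPN can be solved in time $2^{O(D^{1-c})}$.*

Unless LPN has such an algorithm, general probabilistic decision lists are not efficiently learnable in the sense of [KS94].

## 5 Conclusion

Optimal priorities remain hard to learn when the default theory is exactly right, the distribution of descriptions is uniform, and the output is unrestricted. Any fixed difference between two reliabilities is enough.

We have not determined the best exponent $c$ in Theorem 1, and our proof gives a small one. Theorem 4 covers all algorithms but uses less benign worlds: its descriptions are not uniform, and its reliabilities approach $1/2$.

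## A Proofs of Theorems 1 and 2

For signed measures on a product space, write $\mu\equiv\nu$ if they agree on every function of at most $d$ coordinates. Write $\|\mu\|$ for total absolute mass, and $U_A$ for the uniform distribution on a set $A$. Put $k=16d^2$.

### A.1 An Alternating Identity

**Lemma 1.** *For every $h\ge1$ there are signed measures $g,e$ on $\{0,\dots,h\}^k$ such that*
$$\delta_0\equiv g+e,\qquad \|g\|\le2,\qquad \|e\|\le4^{-h},$$
*where $\delta_0$ is the point mass at the zero word. Moreover $g(0)=0$ and $(-1)^{\max u-1}g(u)\ge0$. The rational number $g(u)$ is computable in time polynomial in $d$ and $h$.*

**Proof:** Take the nodes $t_0=1$ and $t_i=16i^2$ for $1\le i\le d$. Every polynomial $Q$ of degree at most $d$ satisfies $Q(0)=\sum_ia_iQ(t_i)$, where $a_i=\prod_{j\ne i}t_j/(t_j-t_i)$. We have $a_0>0$ and $\sum_ia_i=1$. For $i\ge1$,
$$|a_i|=\frac1{16i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{15i^2}.$$
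Thus $\sum_{i\ge1}|a_i|<1/4$.

For $S\subseteq[k]$ let $\lambda(S)=a_i/\binom k{t_i}$ if $|S|=t_i$, and $\lambda(S)=0$ for other sizes. Its negative and positive parts satisfy $\|\lambda^-\|\le1/4$ and $\|\lambda^+\|\le5/4$.

Suppose $F(S)$ depends on the membership of at most $d$ elements. Its average over the sets of size $t$ is a polynomial in $t$ of degree at most $d$. Hence $\sum_S\lambda(S)F(S)=F(\emptyset)$.

Let $T_j^\pm$ act on a measure by overwriting the positions in $S$ with $j$, with weight $\lambda^\pm(S)$. We have just shown that, for every $\nu$,
$$T_j^+\nu-T_j^-\nu\equiv\nu.\tag{1}$$
Put $E_0=\delta_0$ and $E_j=T_j^-E_{j-1}$. Applying (1) repeatedly gives $\delta_0\equiv g+e$, with
$$g=\sum_{j=1}^h(-1)^{j-1}T_j^+E_{j-1},\qquad e=(-1)^hE_h.$$
The $j$th term is supported on words with maximum $j$, and $\|E_j\|\le4^{-j}$. This gives the signs and the bounds.

Finally, let $\gamma_i^\pm(u)$ be the $\lambda^\pm$-weight of the sets $S$ with $S\cap\{t:u_t\le i\}=\{t:u_t=i\}$. Counting these sets by size expresses it through at most $d+1$ binomial coefficients. If $\max u=j\ge1$, then $|g(u)|=\gamma_j^+(u)\prod_{i=1}^{j-1}\gamma_i^-(u)$. □

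### A.2 Counting with Local Constraints

**Lemma 2.** *Let $V(x,\omega)$ be a NAND circuit with $s$ wires, counting inputs. There is a system $\Phi$ of constraints on $O(sd^3)$ Boolean variables, including $x$, with at most three variables per constraint, such that:*

1. *for a fixed power of two $M$, each $x$ extends to exactly $M\cdot|\{\omega:V(x,\omega)=1\}|$ solutions;*
2. *for each set of $j\le d$ variables there is a set of at most $j$ bits of $x$ that determines their joint distribution in a uniform solution extending $x$, whenever such a solution exists.*

**Proof:** Work over $GF(2)$. Represent each wire $w$ by $2d+1$ shares $w^i$ whose sum is its value. For a gate $w=1+ab$, introduce variables $p_{ii'}$ with the constraints $p_{ii'}=a^ib^{i'}$. Impose three kinds of long equation:

- $\sum_iw^i+\sum_{i,i'}p_{ii'}=1$ for each gate;
- $\sum_iw^i+x_t=0$ for the input wire carrying $x_t$;
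- $\sum_iw^i=1$ for the output wire.

Each accepted pair $(x,\omega)$ gives $2^{2ds}$ solutions.

Now replace each long equation $\xi_1+\dots+\xi_L=\zeta$ by a table of new variables, with $L$ rows and $d+1$ columns. Require row $t$ to sum to $\xi_t$, the first column to sum to $\zeta$, and the other columns to sum to $0$. With variables for the running sums along rows and columns, each constraint involves at most three variables. The table has $2^{(L-1)d}$ solutions if the equation holds, and none otherwise. This proves the size bound and Part 1.

For Part 2, let each of the $j$ chosen variables place one mark. An entry or running sum in row $t$ marks $\xi_t$. A running sum in a column marks that column. Any other variable marks itself. The marked variables involve at most $2d$ share indices, so some index $i^*$ is not involved. Every table also has an unmarked column.

Take two accepted pairs that agree on the marked bits of $x$. Transform a solution for the first pair as follows.

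1. Change $x$, and add the change in each wire's value to its share $i^*$.
2. Recompute the products.
3. In each table, add the change in $\xi_t$ to row $t$ of a fixed unmarked column, and recompute the running sums.

The column sums are preserved, because the long equation holds both before and after. This is a bijection onto the solutions for the second pair, and it fixes all $j$ chosen variables. □

### A.3 Proof of Theorem 2

Put $B=6d\ell$ and $\alpha=1/(4k)$. Call the first $k$ attributes *slots*. Of each other attribute we use only the leading bit, and we call these attributes *bits*. There are $3B-k\ge2B+d$ of them.

A *symbol* is a binary word. A slot *holds* a symbol if its value begins with that word. Our symbols will form a prefix-free set. A *cell* is specified by a symbol for every slot and by the values of at most $d$ bits.

**Lemma 3.** *Let a nonempty set $A$ be specified by a symbol for every slot and by a condition on $J$ bits. Then $U_A\equiv\sum_Za_ZU_Z$, where the sum has at most $(2J+1)^d$ cells, all with the same symbols as $A$, and $|a_Z|\le1$.*

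**Proof:** Expand the density of the $J$ bits in parities. Each coefficient has magnitude at most 1. Parities of more than $d$ bits can be dropped. A parity of $i$ bits, times the uniform measure, is a signed average of the uniform distributions on the $2^i$ corresponding subcubes. Finally, $\sum_{i\le d}\binom Ji2^i\le(2J+1)^d$. □

A *debt* is a pair $(Z,\rho)$ consisting of a cell and a nonzero real number. With $U$ the uniform distribution on all descriptions, Cancel maintains the invariant
$$f\cdot U+\sum_{\text{debts}}\rho\,U_Z\equiv0.\tag{2}$$

**Parameters.** A round with parameter $\beta$ uses $h=\lceil\beta^\eta\rceil$ and new symbols of length $P=\lceil\alpha\beta\rceil$. Its constraint systems will have $G\le(dh)^{C_0}$ variables, where $C_0\ge1$ depends only on $v_\pm$. Set $\eta=1/(2C_0)$. Choose $\beta_0=d^{C_1}$, with the constant $C_1$ so large that every $\beta\ge\beta_0$ satisfies
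$$2\le h\le\beta/4,\qquad k+d\le\beta/4,\qquad (dh)^{C_0}\le\alpha\beta,\qquad \beta^{2k}\le2^{\alpha h/4}.\tag{3}$$
In particular $\alpha h\ge4$. Take $C$ with $d^C\ge k+\beta_0$.

**The seed.** Let $A_0$ be the set where every slot holds the one-letter symbol $0$ and the first $\beta_0$ bits are zero. Start with $f=v_-1_{A_0}$. The value on $A_0$ will never change, which gives Part 1. Apply Lemma 3 to $-v_-\Pr[A_0]\,U_{A_0}$. This establishes (2) with at most $\beta_0^{2k}$ debts, each of size at most $2^{-\beta_0}$.

**The regions for one debt.** Let $\beta<B$ and consider a debt $(Z,\rho)$ with $|\rho|\le2^{-\beta}$. Say $Z$ has symbols $z_1,\dots,z_k$, each of length at most $P$, and fixes $b\le d$ bits. Choose $2\beta$ other bits as *working bits*.

Let $\mathcal S\subseteq\{0,1\}^{2\beta}$ be a multiset of at most $(4\beta)^d$ *shifts* that is uniform on every $d$ coordinates. To obtain one, evaluate all polynomials of degree less than $d$ at $2\beta$ points of a binary field of size at most $4\beta$, and keep one bit of each value.

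Take $g,e$ from Lemma 1. For $u\ne0$, let $v(u)\in\{v_-,v_+\}$ have the sign of $(-1)^{\max u-1}\rho$, and put
$$\kappa(u)=\frac{2^{\beta+2h}|\rho|}{|\mathcal S|\,|v(u)|},\qquad W(u)=1+\Big\lfloor\lfloor\kappa(u)\rfloor\cdot|g(u)|\Big\rfloor.$$
Put $W(0)=1$. As $|g(u)|\le2$, for $u\ne0$ we have
$$\big|W(u)-\kappa(u)|g(u)|\big|\le2.\tag{4}$$

The integer $\lfloor\kappa(u)\rfloor$ has $O(h)$ digits and depends only on the parity of $\max u$. So a circuit of size polynomial in $d$ and $h$ can test whether its input $x$ encodes a word $u$, entry by entry, and whether $0\le\omega<W(u)$. Let $\Phi$ and $M$ come from Lemma 2 for this circuit, and let $G$ be the number of variables. This determines $C_0$.

Among the working bits, reserve:

- $G$ bits for $\Phi$;
- for each slot $t$, a *pad* of $P-|z_t|$ bits;
- a *ballast* of $\beta+2h-kP-G-b+\log M$ bits.

By (3) the last number is nonnegative, and the total is at most $\beta+2h+G\le2\beta$.

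For each $s\in\mathcal S$ allocate new symbols $\sigma_{s,1},\dots,\sigma_{s,h}$. For $u\in\{0,\dots,h\}^k$, define the region $A(s,u)$ by three conditions.

- **(a)** Slot $t$ holds $z_t$ if $u_t=0$, and holds $\sigma_{s,u_t}$ otherwise.
- **(b)** The $b$ bits fixed by $Z$ have their prescribed values.
- **(c)** After $s$ is added to the working bits, $\Phi$ holds with $x$ encoding $u$, the ballast is zero, and pad $t$ is zero whenever $u_t=0$.

Each slot together with its pad contributes probability $2^{-P}$, whatever $u_t$ is. The system $\Phi$ contributes $MW(u)2^{-G}$. Hence
$$\Pr[A(s,u)]=W(u)\,2^{-\beta-2h}.\tag{5}$$
For each $s$ and each $u\ne0$, we add $v(u)1_{A(s,u)}$ to $f$.

**The remainder.** Fix $s$, and let $\varphi$ depend on at most $d$ attributes. Under $U_{A(s,u)}$ the slots, the pads, the variables of $\Phi$ and the remaining bits are independent groups. The distributions of slot $t$ and pad $t$ depend only on $u_t$. By Lemma 2, the distribution of $j$ variables of $\Phi$ depends on at most $j$ entries of $u$. So the expectation of $\varphi$ depends on at most $d$ entries of $u$. Lemma 1 now gives
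$$U_{A(s,0)}\equiv\sum_u\big(g(u)+e(u)\big)\,U_{A(s,u)}.$$

The sets $A(s,0)$ differ only by their shifts, so the average of $U_{A(s,0)}$ over $s$ is $\equiv U_Z$. Therefore
$$\rho\,U_Z\equiv\sum_s\sum_{u\ne0}v(u)\Pr[A(s,u)]\,U_{A(s,u)}+\sum_{s,u}\rho_{s,u}\,U_{A(s,u)},$$
where, by (4) and (5),
$$|\rho_{s,u}|\le2\cdot2^{-\beta-2h}+2^{-\beta}4^{-h}\le2^{-\beta-h}.$$

The first sum is exactly what we added to $f\cdot U$. Lemma 3 converts the second sum into debts of size at most $2^{-\beta-h}$, which restores (2). The number of these debts is at most
$$(4\beta)^d(h+1)^k(6\beta+1)^d\le\beta^{2k}\le2^{\alpha h/4}.$$

**Counting.** By induction, the round with parameter $\beta$ begins with at most $2^{\alpha\beta/4}$ debts. It creates at most $2^{\alpha\beta/2}$ symbols and at most $2^{\alpha\beta/2}$ regions.

The symbols of that round have total weight $\sum2^{-|\sigma|}\le2^{-\alpha\beta/2}$. Successive values of $\beta$ differ by at least $4/\alpha$, so these weights sum to at most $1/2$. The seed symbol has weight $1/2$. Since the lengths never decrease, a prefix-free set can be allocated greedily. All lengths are at most $\lceil\alpha B\rceil\le\ell$.

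At termination $\beta\ge B$, and the debts have total size at most $2^{\alpha\beta/4-\beta}\le2^{-B/2}$. With (2), this gives Part 2.

Each region is a disjoint union of at most $2^G\le2^{\alpha\beta}$ subcubes. The total number of subcubes is at most $1+2\cdot2^{3\alpha B/2}\le2^\ell$. This gives Part 3, once we know that the regions are disjoint.

**The list.** Call the $h$ symbols allocated to one debt and one shift a *family*. A point of $A(s,u)$ with $u\ne0$ holds a symbol of that family, and holds no symbol of a later family. It also determines $u$. So all regions on which we placed values are disjoint from each other and from $A_0$.

Give each family a block of rules, with later families first. A *trigger* is a test of one slot's value which implies that the slot holds a symbol of the family.

Membership in $\bigcup_uA(s,u)$ is a conjunction of constraints on at most three attributes each. Each slot must hold $z_t$ or a symbol of the family. Each pad bit and each bit of $x$ must be consistent with its slot. The remaining constraints are those of $\Phi$ and those that fix single bits.

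The block begins with a rule of value $0$ for each trigger combined with each violating assignment of each constraint. Then, for $j=h,\dots,1$, it lists the triggers for $\sigma_{s,j}$, with the value that $v(u)$ takes when $\max u=j$.

After all the blocks come the single tests that violate $A_0$, with value $0$, and a last rule with value $v_-$. This is a 4-list that computes $f$. □ (Theorem 2)

When $v_\pm=\pm1$, the subcubes can be listed in time $2^{O(\ell)}$. Each $\Phi$ can be solved by enumeration, and all coefficients are rationals with $\ell^{O(1)}$ digits.

### A.4 Proof of Theorem 1

Let $q$ be a power of two with $\tau:=q^{-d/4}<1/16$. Let $f$ be a function of $N$ attributes, where $d\le N\le q$. Suppose that:

- each attribute ranges over a Boolean cube of size at most $q$;
- $|E[f\varphi]|\le q^{-3d}$ for every function $\varphi$ of at most $d$ attributes with $|\varphi|\le1$;
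- $p_0+f$ takes values in $[0,1]$, where $1/2\le p_0\le1$.

Split the Fourier expansion as $f=f^{\rm low}+f^{\rm high}$, where the low parities touch at most $d$ attributes. There are at most $(Nq)^d\le q^{2d}$ of these, so everywhere
$$|f^{\rm low}|\le q^{-d}.\tag{6}$$

Identify $[N]$ with a subset of $GF(q)$, and introduce attributes $X_{t,a}$ for $t\in[N]$ and $a\in GF(q)$. For each polynomial $\pi$ of degree less than $d$, put
$$f_\pi(X)=f(X_{1,\pi(1)},\dots,X_{N,\pi(N)}).$$
*World $\pi$* is the uniform world with $p=p_0+f_\pi$.

**Lemma 4.** *If $\epsilon<E[(1-2p_0-2f)^+]-2\tau$, then no statistical learner of cost at most $1/\tau$ can $\epsilon$-learn these worlds.*

**Proof:** Distinct polynomials agree at fewer than $d$ points. So the $q^d$ functions $f_\pi^{\rm high}$ are orthogonal, and each has norm at most 1.

Answer every request with its expectation in the reference world $p=p_0$. For a request $\psi$, the error in world $\pi$ is $E[f_\pi\Delta]$, where $\Delta=\psi(\cdot,\mathtt{Yes})-\psi(\cdot,\mathtt{No})$. By (6) and Bessel's inequality, its magnitude exceeds $\tau$ for at most $4/\tau^2$ polynomials. This is a fraction $4\tau^2$ of them.

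Treat the accuracy of the output as one further request. For a random $\pi$, all errors are at most $\tau$ with probability at least $1-8\tau>1/2$. Hence the same is true for some fixed $\pi$, with probability taken over the learner's coins.

In that event the answers are valid for world $\pi$. The output has accuracy at most $p_0$ in the reference world, and so at most $p_0+\tau$ in world $\pi$. But the optimal accuracy there is
$$E[p]+E[(1-2p)^+]\ge p_0-\tau+E[(1-2p_0-2f)^+].\qquad\square$$

To prove Theorem 1, take $p_0=r$, $v_-=1-r'-r$ and $v_+=r'-r$. Apply Theorem 2 with
$$\ell=\Big\lfloor\frac{\log n}{13}\Big\rfloor,\qquad q=2^\ell,\qquad d=\Big\lfloor\Big(\frac{\log1/\epsilon}{14}\Big)^{1/C}\Big\rfloor.$$
For small enough $\epsilon_0$ we have $d\ge56$, $\ell\ge d^C$, $N\le q$ and $q\ge n^{1/14}$.

Each $p=r+f_\pi$ is a 4-list with values $1-r'$, $r$ and $r'$. So world $\pi$ obeys an ordering of $\mathcal H(Nq,q,4)$ with reliabilities in $\{r,r'\}$. This set has at most $2(q^3+1)^4\le n$ defaults.

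By Part 1 of Theorem 2, $E[(1-2p)^+]\ge(2r'-1)\epsilon^{1/14}$. Also $\tau\le n^{-d/56}\le\epsilon$. So Lemma 4 applies, and the cost exceeds $n^{d/56}$. For small enough $\epsilon_0$, this is at least $n^{(\log1/\epsilon)^c}$ with $c=1/(2C)$. □ (Theorem 1)

## B Proof of Theorem 3

Here the values in the list may decay geometrically. We exploit this with a variant of Lemma 1 that has $L$ levels, but whose weights are computable in time polynomial in $d$ and $\log L$.

Let $\Lambda_j$ be the counting measure on the words in $\{0,\dots,L\}^k$ with maximum $j$. Put $J=\lceil k\log(L+1)\rceil$ and
$$F_{j,a}=2^a\,T_j^-\cdots T_{j-a+1}^-\Lambda_{j-a},\qquad R_j=\sum_{a=0}^{J-1}F_{j,a},$$
where $F_{j,0}=\Lambda_j$, and $F_{j,a}=0$ for $a>j$.

The measure $F_{j,a}$ is supported on words with maximum $j$, and has mass at most $2^{-a}(L+1)^k$. In particular $F_{j,J}\le\Lambda_j$ pointwise. So for $j\ge1$ the measure
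$$\mu_j=T_j^+R_{j-1}+\tfrac12(\Lambda_j-F_{j,J})$$
is nonnegative and supported on words with maximum $j$.

Since $2T_j^-R_{j-1}=R_j-\Lambda_j+F_{j,J}$, Equation (1) gives $\mu_j\equiv R_{j-1}+R_j/2$. Put $\mu_0=R_0=\delta_0$. Telescoping,
$$\mu_0+\sum_{j=1}^L(-1)^j2^{1-j}\mu_j\equiv(-1/2)^LR_L.\tag{7}$$

For $\max u=j$, the value of $T_j^\pm T_{j-1}^-\cdots T_{j-a+1}^-\Lambda_{j-a}$ at $u$ is a product of $a$ of the numbers $\gamma_i^\pm(u)$ and one count. That count is the number of words with maximum $j-a$ that agree with $u$ wherever $u_t\le j-a$. It is a power or a difference of two powers. Only $a\le J$ occurs.

Hence the weights have a common denominator $Q$ with $(d\log L)^{O(1)}$ digits. The integer $W(u)=Q\,\mu_{\max u}(u)$ is computable in time $(d\log L)^{O(1)}$.

Now set $\ell=\lfloor(\log n)/13\rfloor$, $q=2^\ell$, $b=\lfloor\ell^{2/3}\rfloor$ and $L=b^2-1$. Write each entry of $u$ as two digits in base $b$. Encode each digit by $b$ bits, exactly one of which is 1. A circuit of size $b\,(d\log b)^{O(1)}$ checks this encoding and tests $0\le\omega<W(u)$.

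Lemma 2 turns the circuit into a system $\Phi$ on $N\le b\,(d\log b)^{O(1)}$ Boolean variables. Take $d=\lfloor\ell^{c_0}\rfloor$, with the constant $0<c_0<1/4$ so small that $N\le\ell$ and $Q(L+1)^k\le2^\ell$ for large $n$.

Let $f=0$ where $\Phi$ fails. Where $\Phi$ holds, let $f=-1/2$ if $u=0$, and let $f=-(-1/2)^j$ if $\max u=j\ge1$. This is a 3-list. The violations of $\Phi$ come first. They are followed by the two-literal conjunctions "$u_t=j$", in decreasing order of $j$, and then by the last rule.

Let $|\varphi|\le1$ depend on at most $d$ variables. By Lemma 2, its mean over the solutions that encode $u$ is a function of at most $d$ entries of $u$. Define that function to be zero on patterns that do not occur. By (7),
$$|E[f\varphi]|\le M2^{-N}\cdot Q\,2^{-L-1}\|R_L\|\le2^{\ell-L}\le q^{-3d}$$
for large $n$. Also $\Pr[f=-1/2]\ge2^{-N}\ge1/q$.

Apply Lemma 4 with $p_0=1/2$ and $\epsilon=1/n$. The set $\mathcal H(Nq,2,3)$ has at most $n$ defaults, and the cost exceeds $q^{d/4}\ge n^{(\log n)^{c_0/2}}$. □ (Theorem 3)

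## C Proof of Theorem 4

Apply Theorem 2 with $v_\pm=\pm1$, $d=\lceil D^{1/(C+1)}\rceil$ and $\ell=d^C$. Put $q=2^\ell$ and $n=q^{13}$. Pad the LPN dimension to $d\ell$ by appending random coordinates to each $A$ and zeros to the secret.

Regard the secret $\pi$ as a polynomial of degree less than $d$ over $GF(q)$. Then $\pi(t)=M_t\pi$ for known binary matrices $M_t$.

Generate a description from uniform $\ell\times\ell$ binary matrices $Y_t$ and uniform vectors $b_t$, by setting $X_{t,a}=Y_ta+b_t$. The vector $z=(X_{t,\pi(t)})_t$ is then uniform. Consider the world with
$$p=\tfrac12+\tfrac{1-2\theta}{2q}f(z).$$
It obeys an ordering of at most $n$ defaults with two reliabilities. Its optimal accuracy is at least $1/2+(1-2\theta)/(2q^2)$.

We simulate one sample from this world, writing answers as $\pm1$.

1. Choose a uniform index in $[q]$. If it names one of the subcubes in Part 3 of Theorem 2, let $z^0$ be a point of that subcube. Let $\xi=(\xi_t)_t$ indicate a uniform subset of the subcube's fixed bits. The average of $(-1)^{\langle\xi,z+z^0\rangle}$ over $\xi$ is the indicator of the subcube.
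2. If no subcube was named, or if $\xi$ touches at most $d$ attributes, output a fresh description with a random answer.
3. Otherwise take an LPN pair $(A,\zeta)$. Draw $(Y_t)$ uniformly subject to $\sum_tM_t^\top Y_t^\top\xi_t=A$, and draw $b=(b_t)$ uniformly. Output the resulting description, with the answer $f(z^0)(-1)^{\zeta+\langle\xi,b+z^0\rangle}$.

The linear map in Step 3 is onto. Indeed, $Y_t^\top\xi_t$ is arbitrary when $\xi_t\ne0$, and any $d$ evaluations determine $\pi$. So the description has the right distribution and is independent of the choices in Step 1.

Moreover $\langle A,\pi\rangle+\langle\xi,b\rangle=\langle\xi,z\rangle$. The conditional mean of the answer is therefore $(1-2\theta)f^{\rm high}(z)/q$. By (6), each simulated sample is within total variation distance $q^{-d}$ of a true one.

For small enough $c$, the assumed learner runs in time at most $q^{\sqrt d}$. Run it for that long, and test its output on $q^5$ further simulated samples. The total simulation error tends to zero.

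Given LPN pairs, the measured accuracy exceeds $1/2+(1-2\theta)/(4q^2)$ with probability at least $1/2-o(1)$. Given uniform pairs, the answers are independent of the descriptions, and this happens with probability $o(1)$. The running time is $2^{O(\ell\sqrt d)}=2^{O(D^{1-1/(2C+2)})}$. □ (Theorem 4)

## References

[AM91] W. Aiello and M. Mihail. Learning the Fourier spectrum of probabilistic lists and trees. In *Proceedings of SODA*, 1991.

[Bea94] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[BKW03] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003.

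[CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[DK22] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *Proceedings of COLT*, 2022.

[DKR25] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *Proceedings of COLT*, 2025.

[Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *Proceedings of COLT*, 2011.

[GS94] R. Greiner and D. Schuurmans. Learning an optimally accurate representation system. In *Foundations of Knowledge Representation and Reasoning*. Springer, 1994.

[Has86] J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proceedings of STOC*, 1986.

[ISW03] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *Proceedings of CRYPTO*, 2003.

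[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[KS94] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 1994.

[KS14] V. Kanade and T. Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6, 2014.

[LMN93] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

[Riv87] R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

[Spa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Tha16] J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *Proceedings of ICALP*, 2016.

[Yam92] K. Yamanishi. A learning criterion for stochastic rules. *Machine Learning*, 9, 1992.
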